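# Sharp limits on the size of independent clusters in uniform central limit theorems under bounded design effects

Claude

*Autonomous unpublished manuscript*

**Abstract:** A bound on design effects has been proposed as a substitute for independence in Donsker theorems for survey data. We ask how large the clusters can be before this substitution fails. We consider uniformly bounded classes of functions, and samples of size $n$ made up of independent, arbitrarily stratified clusters, each with total weight at most $m/n$. We assume a finite-dimensional central limit theorem and bounded design effects for differences of functions in the class. For univariate distribution functions, a uniform central limit theorem follows for every such design if and only if $m=o(\sqrt n/\log^* n)$, where $\log^*$ is the iterated logarithm. The corresponding condition is $m=o(\sqrt n/\log\log n)$ for multivariate distribution functions, $m=o(n^{(2-\alpha)/4})$ for the classes with bracketing entropy $O(\epsilon^{-\alpha})$, $0<\alpha<2$, and $m=O(1)$ for the classes with finite bracketing integral.

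**Keywords and phrases:** Donsker theorem, multistage sampling, design effect, cluster size, bracketing entropy, iterated logarithm.

## 1. Introduction

Large surveys usually select primary sampling units (PSUs) within strata and then interview many people in each one. For a mean, the resulting loss of precision is measured by the design effect, the ratio of the actual variance to the variance under iid sampling. Large PSUs can have small design effects. Quantiles, rank tests and semiparametric estimators, however, depend on a whole empirical process, and it is less clear that the size of the PSUs can then be ignored.

Lumley [12] proposed that Ossiander's bracketing theorem [14] extends to any design that has a pointwise central limit theorem and uniformly bounded design effects for differences of functions in the class. He argued that the bound is plausible for large clusters with weak internal correlation. His proof passes from the variances of individual increments to the second moment of their supremum. This step needs a further assumption, as the examples below show. The proposal nevertheless raises a natural question: in the multistage designs for which it was intended, how large may the PSUs be before it fails?

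Uniform central limit theorems are known for stratified samples of individuals [3] and for many single-stage designs [1, 2]. The general theory of Han and Wellner [7], as corrected by Han [6], requires inclusion indicators to be nearly unpredictable from one another, which is not the case in a large cluster. Dey and Chaudhuri [5] give sufficient conditions for quantile processes in stratified multistage samples. Hansen and Lee [8] allow clusters of size $o(\sqrt n)$ in a pointwise central limit theorem, but their uniform results are laws of large numbers. The theory for independent processes [15, Section 2.11] needs second moments of envelopes or oscillations for each PSU, which a design effect does not supply. In the negative direction, second-order inclusion probabilities do not determine asymptotic normality [4], and pairwise independence does not give the usual maximal inequality [13]. Those constructions use dependence extending across the whole sample.

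In this note we answer the question for independent PSUs and uniformly bounded classes. Table 1 gives the conditions. Each is necessary and sufficient for the theorem to hold over all designs obeying the size bound; a particular design may of course do better. Here $\log^*n$ is the number of times $\log_2$ must be applied to $n$ to reach a value of at most 1.

TABLE 1
*Conditions on the largest PSU size $m$ under which bounded design effects and a finite-dimensional CLT imply a uniform CLT, for independent PSUs and uniformly bounded classes.*

| Classes | Condition |
|---|---|
| distribution functions on $\mathbb R$ | $m=o(\sqrt n/\log^*n)$ |
| distribution functions on $\mathbb R^d$, $d\ge2$ | $m=o(\sqrt n/\log\log n)$ |
| all with polynomial bracketing numbers | $m=o(\sqrt n/\log\log n)$ |
| all with bracketing entropy $O(\epsilon^{-\alpha})$, $0<\alpha<2$ | $m=o(n^{(2-\alpha)/4})$ |
| all with finite bracketing integral | $m=O(1)$ |

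Thus the familiar condition $m=o(\sqrt n)$ is not quite enough even for one distribution function. The reason is that a single unusual PSU can raise the process by about $m/\sqrt n$ on a short interval, and a second one can do the same on a much shorter interval inside the first. A design-effect bound allows about $\log^*n$ such nested events on the line and about $\log\log n$ in higher dimensions.

The upper bounds combine chaining and truncation, in the tradition of [14], with the dyadic argument of Rademacher and Menshov [11]. The counterexample for distribution functions uses a sparse random series similar to the lacunary wavelet series of Jaffard [10]. In section 3 we treat sampling of PSUs without replacement, show that the two logarithmic factors for distribution functions are caused by stratification, and place the counterexamples in the setting of [12].

## 2. Theorems and Proofs

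For each $n$ the sample consists of $K=K_n$ PSUs. With population size $N$ and sampling probabilities $\pi_i$, the $k$th PSU contributes the weighted measure

$$\mu_k=\frac1N\sum_{i\text{ sampled in PSU }k}\frac1{\pi_i}\,\delta_{X_i}.$$

More generally, we allow the $\mu_k$ to be any random finite measures on a space $\mathcal X$ such that $P=\sum_kE\mu_k$ is a probability measure. The Horvitz–Thompson process is

$$\mathbb G_n^\pi=\sum_{k=1}^KZ_k,\qquad Z_k=\sqrt n\,(\mu_k-E\mu_k),$$

and we abbreviate it to $\mathbb G$.

Throughout, $\mathcal F$ is a pointwise measurable class [15, Example 2.3.4] of functions with $|f|\le1$, and $\|\cdot\|$ is the $L_2(P)$ norm. We use three assumptions, in which $m=m_n$ is a positive integer and $\Delta$ does not depend on $n$.

**Assumption I** The $\mu_k$ are independent, and $\mu_k(\mathcal X)\le m/n$ for every $k$.

**Assumption E** For all $f,g\in\mathcal F$, $\operatorname{var}[\mathbb G(f-g)]\le\Delta\|f-g\|^2$.

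**Assumption D** The finite-dimensional distributions of $\mathbb G$ converge to those of a mean-zero Gaussian process.

In a sample of size $n$ with equal weights, the bound in Assumption I says that no PSU supplies more than $m$ observations. The $\mu_k$ need not be identically distributed, so any stratification is allowed. Assumption E holds if the design effects $\operatorname{var}[\mathbb G(f-g)]/\operatorname{var}_P[f-g]$ are at most $\Delta$.

Put $\tau=m/\sqrt n$. Assumption I and the Cauchy–Schwarz inequality give

$$|Z_kh|\le2\tau\|h\|_\infty,\qquad n\sum_kE(\mu_kh)^2\le m\|h\|^2.\tag{1}$$

Let $N_{[]}(\epsilon)$ be the smallest number of brackets of $L_2(P)$-size at most $\epsilon$ that cover $\mathcal F$, and define

$$H(\epsilon)=1+\log N_{[]}(\epsilon),\qquad J(\delta)=\int_0^\delta\sqrt{H(\epsilon)}\,d\epsilon,\qquad\omega(\delta)=E\sup_{\|f-g\|<\delta}|\mathbb G(f-g)|.$$

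We write $a\lesssim b$ for $a\le Cb$ with $C$ a constant. Two standard results will be needed, both with universal constants.

**Proposition 1.** *For each of at most $M$ indices $t$, let $W_{1t},\dots,W_{Kt}$ be independent.*

*(i) If $|W_{kt}|\le b$ and $\sum_k\operatorname{var}W_{kt}\le v$, then*
$$E\max_t\Big|\sum_k(W_{kt}-EW_{kt})\Big|\lesssim\sqrt{v\log(2M)}+b\log(2M).$$

*(ii) If $0\le W_{kt}\le b$ and $\sum_kEW_{kt}\le b\lambda$, then*
$$E\max_t\sum_kW_{kt}\le b\,\frac{1+\log M}{\log(1+1/\lambda)}.$$

Part (i) is Bernstein's inequality with [15, Lemma 2.2.10]. For (ii), put $\theta=\log(1+1/\lambda)$. Convexity gives $E\exp(\theta\sum_kW_{kt}/b)\le\exp\{(e^\theta-1)\lambda\}=e$. Sum over $t$ and apply Jensen's inequality. □

**Proposition 2** (Lemma 3.4.2, van der Vaart and Wellner [15])**.** *Let $\nu_1,\dots,\nu_K$ be iid with law $Q$. Let $\Phi$ be a class with $Q\phi^2<\eta^2$ and $|\phi|\le b$ for all $\phi\in\Phi$, and put $J_\Phi=\int_0^\eta\{1+\log N_{[]}(u,\Phi,L_2(Q))\}^{1/2}du$. Then*
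$$E\sup_\phi\Big|\sum_i\{\phi(\nu_i)-Q\phi\}\Big|\lesssim\sqrt K\,J_\Phi+bJ_\Phi^2/\eta^2.$$
□

Call a sequence $(m_n)$ *admissible* for a family of pairs $(\mathcal F,P)$ if, for every pair in the family and every sequence of designs satisfying Assumptions I, E and D, $\mathbb G_n^\pi$ converges weakly in $\ell^\infty(\mathcal F)$ to a tight Gaussian process. The main result identifies the admissible sequences.

**Theorem 3.**

*(a) For the indicators of half-lines $(-\infty,t]$, with $P$ arbitrary, $(m_n)$ is admissible if and only if $m_n=o(\sqrt n/\log^*n)$.*

*(b) For the indicators of orthants $(-\infty,t]\subset\mathbb R^d$, with $d\ge2$ fixed and $P$ arbitrary, it is admissible if and only if $m_n=o(\sqrt n/\log\log n)$. The same holds for the family of all pairs with $N_{[]}(\epsilon)$ bounded by a polynomial in $1/\epsilon$.*

*(c) For the family of all pairs with $H(\epsilon)=O(\epsilon^{-\alpha})$, where $0<\alpha<2$ is fixed, it is admissible if and only if $m_n=o(n^{(2-\alpha)/4})$.*

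*(d) For the family of all pairs with $J(1)<\infty$, it is admissible if and only if $m_n=O(1)$.*

*Whenever the condition fails, there is a counterexample with exactly $n$ equally weighted observations, the same finite-dimensional limits as under iid sampling, and design effects uniformly at most $1+o(1)$ for differences of functions in $\mathcal F$. In (a) and (b), $P$ can be taken uniform on the unit cube. In (a), the bound $1+o(1)$ holds over all of $L_2(P)$.*

Sufficiency comes from the following finite-sample bounds.

**Theorem 4.** *Suppose Assumptions I and E hold, and $n^{-1/4}\le\delta\le1/4$.*

*(a) For half-lines,*
$$\omega(\delta)\lesssim\sqrt\Delta\,\delta^{1/4}+\tau\log^*n.$$

*(b) If $N_{[]}(\epsilon)\le(A/\epsilon)^V$ for $0<\epsilon\le1$, then*
$$\omega(\delta)\lesssim\sqrt\Delta\,\delta^{1/4}+\tau\log\log n.$$

*(c) For any class,*
$$\omega(\delta)\lesssim\sqrt\Delta\,J(\delta)+\sqrt m\,J(n^{-1/4})+m\,J(n^{-1/4})^2.$$

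*The constants are universal in (a) and (c), and depend only on $A$ and $V$ in (b).*

Orthants satisfy the hypothesis of (b) with $A$ and $V$ depending only on $d$. Under each condition of Theorem 3, therefore, $\lim_{\delta\to0}\limsup_n\omega(\delta)=0$. Since $\mathcal F$ is totally bounded in $L_2(P)$, Assumption D then gives weak convergence [15, Theorems 1.5.4 and 1.5.7]. It remains to prove Theorem 4 and to construct the counterexamples.

### 2.1. Proof of the upper bounds

The next lemma bounds one step of a chain. Its second term depends only on the number of groups, which is what permits very long steps.

**Lemma 5.** *Suppose Assumption I holds. Let at most $M$ functions $h$, each bounded by 2, be divided into at most $M_0$ groups. Suppose that every group $\Gamma$ satisfies*
$$\sum_kE\max_{h\in\Gamma}(Z_kh)^2\le\Delta v,$$
*where $0<v\le1$. Then*
$$E\max_h|\mathbb Gh|\lesssim\sqrt\Delta\,v^{1/4}\log(2M)+\tau\,\frac{\log(2M_0)}{\log(2/v)}.$$

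*Proof.* Put $b=\sqrt\Delta\,v^{1/4}$ and $R_{k\Gamma}=\max_{h\in\Gamma}|Z_kh|$. For $h\in\Gamma$, split $Z_kh$ according to whether $R_{k\Gamma}\le b$.

By Proposition 1(i), the centred sums of $Z_kh\,1\{R_{k\Gamma}\le b\}$ have expected maximum $\lesssim b\log(2M)$. As $EZ_kh=0$, the centring constants are bounded in absolute value by
$$\sum_kE\big[R_{k\Gamma}1\{R_{k\Gamma}>b\}\big]\le\Delta v/b\le b.$$

By (1), the remaining terms add up to at most $4\tau\sum_k1\{R_{k\Gamma}>b\}$. This count depends only on the group and has mean at most $\Delta v/b^2=v^{1/2}$. Apply Proposition 1(ii), using $\log(1+v^{-1/2})\ge\frac14\log(2/v)$. □

The first two chains end with the following observation. Suppose $\mathcal F$ is covered by $M$ brackets with endpoints in $[-1,1]$ and widths $w$ satisfying $Pw\le n^{-2}$. If $f$ and $g$ share a bracket, then $|\mathbb G(f-g)|\le\sqrt n\sum_k\mu_kw+n^{-3/2}$. Since $\tau\ge n^{-1/2}$, Proposition 1(ii) applies with $b=2\tau$ and $\lambda=1/n$, and gives

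$$E\sup_{f,g\text{ in one bracket}}|\mathbb G(f-g)|\lesssim\tau\Big(1+\frac{\log M}{\log n}\Big).\tag{2}$$

*Proof of Theorem 4(a).* We first reduce to the uniform distribution. Let $F$ be the distribution function of $P$, and transform each $\mu_k$ by spreading mass at $x$ uniformly over $[F(x-),F(x)]$. The new measures satisfy Assumption I, and their means add up to the uniform law on $[0,1]$. For each $t$, the new process at $F(t)$ equals the old process at $t$ almost surely.

The increment of the new process between $u$ and $u'$ therefore has variance at most $\Delta|u-u'|$ when both points are in the range of $F$. By (1), this extends to the closure of the range. Across each gap $[F(x-),F(x)]$ the new process is linear, so the bound also holds within a gap. Any interval splits into at most three pieces of these kinds. At the cost of replacing $\Delta$ by $3\Delta$, we may thus assume that $P$ is uniform.

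Write $\mathbb G(t)=\mathbb G1_{[0,t]}$ and $t_j=2^{-j}\lfloor2^jt\rfloor$. Suppose $j<l\le j+\lceil2^{j/12}\rceil$, so that $l\lesssim2^{j/12}$. There are at most $2^l$ functions $1_{(t_j,t_l]}$. Group them by the dyadic interval $I$ of level $j$ that contains $t$.

Each $(t_j,t_l]$ is a disjoint union of at most $l$ dyadic intervals $I'\subset I$ with levels in $(j,l]$. By the Cauchy–Schwarz inequality and Assumption E,

$$\sum_kE\max_{t\in I}\big(Z_k1_{(t_j,t_l]}\big)^2\le l\sum_{I'}\operatorname{var}[\mathbb G1_{I'}]\le\Delta l^22^{-j}\lesssim\Delta2^{-5j/6}.$$

Lemma 5, with $v=2^{-5j/6}$, $M=2^l$ and $M_0=2^j$, now gives

$$E\sup_t|\mathbb G(t_l)-\mathbb G(t_j)|\lesssim\sqrt\Delta\,2^{-j/8}+\tau.\tag{3}$$

Start at the level $j_0$ with $2^{-j_0-1}<\delta^2\le2^{-j_0}$. Apply $j\mapsto j+\lceil2^{j/12}\rceil$ repeatedly, shortening the last step so as to stop at $L=\lceil2\log_2n\rceil$. Once $j$ exceeds an absolute constant, two steps take it beyond $2^j$, so there are $O(\log^*n)$ steps. Summing (3), and using (2) at level $L$, we obtain

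$$E\sup_t|\mathbb G(t)-\mathbb G(t_{j_0})|\lesssim\sqrt\Delta\,\delta^{1/4}+\tau\log^*n.$$

Finally, if $|s-t|<\delta^2$, then $s_{j_0}$ and $t_{j_0}$ are equal or adjacent grid points. Lemma 5 with singleton groups and $v=2^{-j_0}$ bounds the expected maximum of these increments by a multiple of $\sqrt\Delta\,\delta^{1/4}+\tau$. □

For the other two parts, fix a minimal cover by $\epsilon$-brackets for each $\epsilon$, and choose one member of $\mathcal F$ in each bracket. Let $f^\epsilon$ be the chosen member of a bracket containing $f$.

*Proof of Theorem 4(b).* Put $\epsilon_i=\delta^{2^i}$, and let $r$ be the first index with $\epsilon_r\le n^{-2}$. Then $r\lesssim\log\log n$ and $\epsilon_r\ge n^{-4}$.

The links $f^{\epsilon_{i+1}}-f^{\epsilon_i}$ have norm at most $2\epsilon_i$, and the logarithm of their number is $\lesssim\log(1/\epsilon_i)$. Lemma 5 with singleton groups gives

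$$E\sup_f|\mathbb G(f^{\epsilon_{i+1}}-f^{\epsilon_i})|\lesssim\sqrt\Delta\,\epsilon_i^{1/2}\log(1/\epsilon_i)+\tau.$$

The bound for $i=0$ applies equally to the differences $f^\delta-g^\delta$ with $\|f-g\|<\delta$, which have norm at most $3\delta$. Sum over $i<r$, and use (2) for $f-f^{\epsilon_r}$. □

*Proof of Theorem 4(c).* We first show, without Assumption E, that

$$\omega(\epsilon)\lesssim\sqrt m\,J(\epsilon)+\tau J(\epsilon)^2/\epsilon^2.\tag{4}$$

Let $|\cdot|_\epsilon$ denote the supremum of the absolute value over $h=f-g$ with $\|h\|<\epsilon$, and let $s_1,\dots,s_K$ be independent random signs. Draw $K$ labels uniformly from $\{1,\dots,K\}$ with replacement, and let $\nu_i$ be a fresh copy of the $\mu_k$ bearing the $i$th label. The $\nu_i$ are iid; call their law $Q$.

Given the labels, deleting terms with repeated labels cannot increase $E|\sum_is_i\nu_i|_\epsilon$. Each label appears with probability at least $1/2$. Symmetrisation, followed by Jensen's inequality over the labels, therefore gives

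$$\omega(\epsilon)\le2\sqrt n\,E\Big|\sum_ks_k\mu_k\Big|_\epsilon\le4\sqrt n\,E\Big|\sum_is_i\nu_i\Big|_\epsilon.$$

Put $\phi_h(\nu)=(n/m)\nu h$ and $\sigma^2=n/(mK)$. Then $|\phi_h|\le2$, and $Q\phi_h^2\le\sigma^2\|h\|^2$ by (1). The map $h\mapsto\phi_h$ is linear and monotone, so it takes brackets to brackets. Hence Proposition 2 applies with $\eta=\sigma\epsilon$ and $J_\Phi\lesssim\sigma J(\epsilon)$. Removing the signs costs a factor 2 and an additive term $\sqrt K\sup_h|Q\phi_h|\le\sqrt K\sigma J(\epsilon)$. Thus

$$\omega(\epsilon)\lesssim\tau\big\{\sqrt K\sigma J(\epsilon)+J(\epsilon)^2/\epsilon^2\big\},$$

which is (4) because $\tau\sqrt K\sigma=\sqrt m$.

Now put $e_j=2^{-j}\delta$, and let $q$ be the last index with $e_q\ge n^{-1/4}$. Divide $0,\dots,q$ into runs on which $\lceil\log_2H(e_j)\rceil$ is constant. Let $j_0<\dots<j_r=q$ be the last indices of the runs, and put $j_{-1}=-1$. Then

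$$H(e_{j_i})\le2H(e_{j_{i-1}+1}),\qquad\sum_iH(e_{j_i})\le4H(n^{-1/4}).$$

Chain through the scales $e_{j_0},\dots,e_{j_r}$. For $i\ge1$, the links between scales $e_{j_{i-1}}$ and $e_{j_i}$ have norm at most $4e_{j_{i-1}+1}$, and there are at most $\exp\{2H(e_{j_i})\}$ of them. The same bounds with $i=0$ hold for the differences between the representatives of $f$ and $g$ at scale $e_{j_0}$, when $\|f-g\|<\delta$. Proposition 1(i) and Assumption E give

$$\omega(\delta)\lesssim\sqrt\Delta\sum_je_j\sqrt{H(e_j)}+\tau H(n^{-1/4})+\omega(2n^{-1/4}).$$

The sum is at most $2J(\delta)$. Since $H(\epsilon)\le J(\epsilon)^2/\epsilon^2$, the second term is at most $mJ(n^{-1/4})^2$. The third is bounded by (4) and $J(2\epsilon)\le2J(\epsilon)$. □

### 2.2. Counterexamples for distribution functions

All our counterexamples have the same form. Each PSU independently draws a *type* from a finite set, and its observations are then iid from a law determined by the type. There are $n$ observations, each of weight $1/n$, and the average of their marginal laws is $P$. The mean conditional variance of $\mathbb Gf$ is at most $n^{-1}\sum_iE\{f(X_i)-Pf\}^2$, so

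$$\operatorname{var}[\mathbb Gf]\le\operatorname{var}_P[f]+\operatorname{var}E[\mathbb Gf\mid\text{types}].\tag{5}$$

Assumption I is only an upper bound on size, so we are free to decrease $m_n$.

Let $P$ be uniform on $[0,1]^d$. Put $\ell(n)=\log^*n$ if $d=1$ and $\ell(n)=\log\log n$ if $d\ge2$. Suppose that $m\le\sqrt n$ and $n$ is large. Constants in this subsection may depend on $d$.

**The design.** Let $\psi=1_{[0,1/3)}-1_{[2/3,1)}$. For a triadic cube $I$ of level $j$, with side $3^{-j}$, lower corner $a$ and volume $|I|$, define

$$\psi_I(x)=\prod_{i=1}^d\psi\big(3^j(x_i-a_i)\big),\qquad\Lambda_I(t)=\frac1{|I|}\int_{[0,t]}\psi_I.$$

The function $\Lambda_I$ takes values in $[0,3^{-d}]$ and vanishes outside the interior of $I$. It equals $3^{-d}$ on the central child of $I$, and it is $3^j$-Lipschitz for the maximum norm.

Let $D$ be the largest integer with $3^{dD}\le n^{1/4}$. Take one PSU of size $m$ for every cube $I$ of each level $j=1,\dots,D$. Its type $B_I$ is Bernoulli with mean $p_I$, where $p_I=3^{-j}$ if $I\subset[1/3,2/3]^d$ and $p_I=0$ otherwise. Its observations have density

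$$|I|^{-1}\{1_I+c\,(B_I-p_I)\psi_I\},\qquad c=6^{-d-1}.$$

These PSUs contain $n'\le2n^{3/4}$ observations. The other $n-n'$ observations are iid from $P$, each forming its own PSU. The cubes of each level tile $[0,1]^d$, so the average marginal law is $P$, and

$$E[\mathbb Gf\mid\text{types}]=c\tau\sum_I(B_I-p_I)\frac1{|I|}\int f\psi_I.\tag{6}$$

**The design effects are at most $1+\tau^2$.** By (5) and (6), it is enough to show that $c^2S(f)\le\operatorname{var}_P[f]$, where

$$S(f)=\sum_Ip_I|I|^{-2}\Big(\int f\psi_I\Big)^2.$$

If $d=1$, then $p_I\le|I|$ and $\|\psi_I\|^2\le|I|$. The $\psi_I$ are orthogonal to each other and to constants. Bessel's inequality gives $S(f)\le\operatorname{var}_P[f]$ for every $f\in L_2(P)$.

If $d\ge2$, let $f=1_{[0,s]}-1_{[0,t]}$ with $s,t\in[0,1]^d$, and put $\rho=|s-t|_\infty$. At most two cubes of each level contribute to $S(f)$, so

$$S(f)\le2\sum_j3^{-j}\min(1,9^j\rho^2)\le6\rho.$$

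Also $S(f)=0$ unless one of the points, say $s$, lies in $[1/3,2/3]^d$. In that case put $q=P(f\ne0)$. If every $t_i\ge1/6$, then $q\ge6^{1-d}\rho$, and $f$ vanishes on $[0,1/6]^d$. Otherwise $3^{1-d}/6\le q\le5/6$. In both cases

$$\operatorname{var}_P[f]\ge q(1-q)\ge36^{-d}\rho\ge c^2S(f).$$

**The supremum is large.** Define $j_0=0$ and

$$j_{i+1}=j_i+9^{j_i+1}\quad(d=1),\qquad j_{i+1}=3(j_i+1)\quad(d\ge2).$$

Let $r$ be the last index with $j_r\le D$. As $D$ is of order $\log n$, we have $r\gtrsim\ell(n)$.

We search for nested cubes, starting from $I_0=[0,1]^d$. Given $I_i$ of level at most $j_i$, fix a cube of level $j_i+1$ inside its central child. Among the cubes contained in this one with levels in $(j_i,j_{i+1}]$, look for one of type 1, and call it $I_{i+1}$.

The probabilities $p_I$ of the candidates add up to at least $3^{j_i+1}$. For $d=1$, each level contributes $3^{-j_i-1}$. For $d\ge2$, the last level alone contributes $3^{(2d-3)(j_i+1)}$. Each step examines new levels, so the probability that one of the first $r$ steps fails is at most $\sum_i\exp(-3^{j_i+1})<0.1$.

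When the search succeeds, the centre $t^*$ of $I_r$ lies in the central child of each of $I_1,\dots,I_r$. The terms in $-p_I$ of (6) involve at most one cube per level, and $\sum_{j\ge1}3^{-j}=1/2$. So with probability at least $0.9$ there is a point $t^*$, determined by the types, with

$$E[\mathbb G1_{[0,t^*]}\mid\text{types}]\ge c\,3^{-d}\tau(r-\tfrac12)\gtrsim\tau\ell(n).\tag{7}$$

**Necessity in Theorem 3(a) and (b).** Suppose $\tau\ell(n)\not\to0$. Replace $m_n$ by $\min(m_n,\lfloor\sqrt n/\ell(n)\rfloor)$, so that in addition $\tau\to0$. Write $\mathbb G=\mathbb G'+\mathbb G''$ for the contributions of the cube PSUs and the iid observations.

The process $\mathbb G''$ converges weakly to the $P$-Brownian bridge. At each fixed point, $\mathbb G'$ has variance at most $n'/n+\tau^2\to0$. Assumption D therefore holds with the iid limit.

If $\mathbb G$ were asymptotically tight, then $\mathbb G'$ would be too, and so $\mathbb G'$ would tend to zero uniformly in probability. But given the types, $\mathbb G'1_{[0,t^*]}$ has variance at most $n'/n\to0$ and has the mean in (7). This is a contradiction. □

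**Remark:** The proofs also determine the worst Kolmogorov–Smirnov error. For $m\le\sqrt n$ and large $n$, take the supremum over all $P$ on $\mathbb R^d$ and all designs satisfying Assumptions I and E with $\Delta=2$. The weighted distribution function $\hat F(t)=\sum_k\mu_k(-\infty,t]$ then satisfies

$$\sup E\sup_t|\hat F(t)-F(t)|\asymp\frac1{\sqrt n}+\frac{m\,\ell(n)}n.$$

The lower bound follows from iid sampling and from (7). For the upper bound, use Theorem 4 with $\delta=1/4$ and a finite net. Each point of the net has $\operatorname{var}[\mathbb Gf]\le\Delta$, because zero is a pointwise limit of orthant indicators.

### 2.3. Counterexamples for larger classes

Let $P$ be the law of $(U,R_1,R_2,\dots)$, where $U$ is uniform on $(0,1]$, the $R_l$ are random signs, and all are independent. We work along an infinite set $\mathcal N$ of sample sizes, chosen below, on which $\tau\le1$ and $\tau\to0$. For other $n$ we use iid sampling.

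**The design.** For $n\in\mathcal N$ put $h_n=\lceil1/\tau\rceil$ and $a_n=h_nm/n$, so that $n^{-1/2}\le a_n\le2n^{-1/2}$. Let $M\ge2n^2$ be a power of two. For $k\le h_n$, divide $A_k=((k-1)m/n,\,km/n]$ into $M$ equal blocks.

The type of PSU $k$ consists of a block $B_k\subset A_k$, an index $l_k\le n^2$ and a sign $s_k$, chosen uniformly. The PSU has $m$ observations from $P(\,\cdot\mid U\in B_k,\,R_{l_k}=s_k)$. The other $n-h_nm$ observations are iid from $P(\,\cdot\mid U>a_n)$. The average marginal law is again $P$.

**The class.** Let $\mathcal F_n$ consist of the functions

$$\sum_{k\le h_n}s_kR_{l_k}1\{U\in B_k\},$$

one for each possible list of types, and put $\mathcal F=\{0\}\cup\bigcup_{n\in\mathcal N}\mathcal F_n$.

Every difference of members of $\mathcal F$ has the form $g=\sum_lg_l(U)R_l$, with $\operatorname{var}_P[g]=\sum_l\int g_l^2$. The conditional mean of $g$ in PSU $k$ is $s_k$ times the average of $g_{l_k}$ over $B_k$. Hence

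$$\operatorname{var}E[\mathbb Gg\mid\text{types}]\le\tau^2\sum_k\frac1{n^2}\sum_l\frac nm\int_{A_k}g_l^2\le\frac1n\operatorname{var}_P[g].$$

By (5), the design effects are at most $1+1/n$. For fixed $f\in\mathcal F$, the first $h_n$ PSUs contribute variance at most $h_n\tau^2\le2\tau\to0$. Lindeberg's theorem applied to the other observations gives Assumption D with the iid limit.

The function $f\in\mathcal F_n$ that matches the realised types has $Pf=0$. It equals 1 at every observation in the first $h_n$ PSUs and 0 at all the others. Thus

$$\mathbb Gf=\sqrt n\,a_n\ge1,\qquad\|f\|^2\le a_n\to0.$$

Weak convergence to a tight $P$-Brownian bridge would imply asymptotic equicontinuity in its standard deviation semimetric [15, Example 1.5.10], so it is impossible.

**The entropy.** We claim that $\mathcal F_n$ is covered by at most $(8a_n/\epsilon^2)^{2h_n}$ brackets of size $\epsilon$ whenever $\epsilon^2<4a_n$. If $4a_n/\epsilon^2>M$, this follows from $|\mathcal F_n|\le(2n^2M)^{h_n}\le M^{2h_n}$.

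Otherwise, let $q\le M$ be the smallest power of two with $q\ge4a_n/\epsilon^2$, and cut each $A_k$ into $q$ equal pieces. Consider the brackets $[-1_S(U),1_S(U)]$, where $S$ is the union of one piece from each $A_k$. There are $q^{h_n}$ of them, they cover $\mathcal F_n$, and their size is $2\sqrt{a_n/q}\le\epsilon$. This proves the claim.

Zero and all the $\mathcal F_n$ with $4a_n\le\epsilon^2$ lie in the single bracket with endpoints $\pm1\{U\le\epsilon^2/4\}$. Therefore

$$\log N_{[]}(\epsilon)\le\sum_{n\in\mathcal N:\ 4a_n>\epsilon^2}3h_n\log(8a_n/\epsilon^2).\tag{8}$$

**Necessity in Theorem 3(c).** If the condition fails, we can decrease $m_n$ and choose $\mathcal N$ so that $m_n\asymp n^{(2-\alpha)/4}$ on $\mathcal N$, and so that $a_n$ at least halves from each member of $\mathcal N$ to the next. Then $h_n\lesssim a_n^{-\alpha/2}$. With $x_n=a_n/\epsilon^2$, the right side of (8) is at most a constant times

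$$\epsilon^{-\alpha}\sum_{x_n>1/4}x_n^{-\alpha/2}\log(8x_n)\lesssim\epsilon^{-\alpha}.$$

**Necessity in Theorem 3(d).** If $m_n$ is unbounded, we can decrease it to at most $n^{1/4}$ and choose $\mathcal N$ with $\sum_{\mathcal N}m_n^{-1/2}<\infty$. Taking square roots term by term in (8) and integrating,

$$J(1)\lesssim1+\sum_{n\in\mathcal N}\sqrt{h_na_n}\le1+2\sum_{n\in\mathcal N}m_n^{-1/2}<\infty.$$

This completes the proof of Theorem 3. □

## 3. Assessing the assumptions

### 3.1. Sampling PSUs without replacement

The $\mu_k$ are independent under Poisson or with-replacement sampling of PSUs, or with one PSU per stratum, provided that subsampling is independent. Theorem 4 also holds, with larger constants, for the following common design on a fixed finite population.

In each stratum, independently, take a simple random sample of at most half the PSUs. Subsample the PSUs independently of each other and of the first stage. Suppose that no PSU contributes weight more than $m/n$ and that Assumption E holds.

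We use a coupling in the style of Hoeffding [9]. Let $\mathbb G^{\rm wr}$ be the process obtained by drawing the PSUs with replacement, with a fresh subsample at each draw. This leaves the within-PSU component of variance unchanged and at most doubles the between-PSU component. So $\mathbb G^{\rm wr}$ satisfies Assumptions I and E with $2\Delta$.

In each stratum, generate the pattern of repeats of the with-replacement draws. Fill its distinct positions with PSUs from the actual sample in random order, keeping the actual subsample at each first appearance. Every sampled PSU in stratum $s$ then has expected multiplicity 1, and it appears with some probability $c_s\in[1/2,1]$.

Write $\mathbb G=B+\sum_sW_s$, where $B$ is the conditional mean given the first stage and $W_s$ is the subsampling error in stratum $s$. Then

$$E[\mathbb G^{\rm wr}\mid\text{actual sample}]=B+\sum_sc_sW_s.$$

Let $|\cdot|$ be a supremum seminorm. Jensen's inequality gives $E|B|\le E|\mathbb G^{\rm wr}|$ and hence $E|\sum_sc_sW_s|\le2E|\mathbb G^{\rm wr}|$. Given the first stage, the terms $c_sW_s$ are independent and centred. Multiplying them by the numbers $1/(2c_s)\in[0,1]$ therefore cannot increase the expected seminorm of their sum. It follows that

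$$E|\mathbb G|\le5E|\mathbb G^{\rm wr}|,$$

which transfers Theorem 4.

This yields a strictly design-based limit theorem for distribution functions. Suppose the finite-population distribution functions $F_N$ converge uniformly to a distribution function. The squared distances $F_N(s)+F_N(t)-2F_N(s\wedge t)$ then converge uniformly too. As the constants in Theorem 4 do not depend on the population, Assumption D and the size condition in Theorem 3(a) or (b) imply weak convergence of $\sqrt n(\hat F-F_N)$, for any number of strata.

### 3.2. The role of stratification

The design in section 2.2 has strata concentrated on very small parts of the sample space. Without such strata, neither logarithmic factor is needed. The extra hypothesis below holds with $\kappa=1$ when the $\mu_k$ are identically distributed.

**Proposition 6.** *Let $\mathcal F$ be the indicators of orthants in $\mathbb R^d$, $d\ge1$. Suppose Assumptions I, E and D hold, and $E\mu_k\le\kappa(m/n)P$ for all $k$, with $\kappa$ fixed. If $m=o(\sqrt n)$, then $\mathbb G_n^\pi$ converges weakly to a tight Gaussian process.*

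*Proof.* We use Ossiander's adaptive truncation [14], with constants depending on $d$ and $\Delta$. At level $j$, partition each axis into the marginal quantiles at multiples of $2^{-j}$ and the open intervals that they leave. The product partitions are nested and have at most $2^{d(j+1)}$ cells.

For $f=1_{(-\infty,t]}$, let $f_j$ be a fixed orthant indicator with corner in the level-$j$ cell of $t$. Let $w_j$ be the supremum minus the infimum of the indicators with corners in that cell. Then $w_j$ decreases in $j$, and $Pw_j^2=Pw_j\le d2^{-j}$. Assumption E extends to $w_j$ by bounded convergence.

Put $Y_k=\sqrt n\,\mu_k$, $b_j=2d\,2^{-j/4}$ and $L=\lceil\log_2n\rceil$. Fix $j_0$, and take $n$ so large that $L>j_0$, $\tau\le b_{j_0}$ and $\kappa\tau\le1$. Then $EY_kw_j\le b_j/2$.

Let $T_k$ be the first $j\in(j_0,L]$ with $Y_kw_j>b_j$, or $L$ if there is none. We have

$$Z_k(f-f_{j_0})=\sum_{j=j_0+1}^LZ_k(f_j-f_{j-1})1\{T_k\ge j\}+Z_k(f-f_{T_k}).$$

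The left side has mean zero, so we may centre every term on the right.

The $j$th summand depends on $t$ only through its level-$j$ cell. It is bounded by $2b_{j-1}$, and its second moments sum over $k$ to at most $\Delta d2^{1-j}$. By Proposition 1(i), its centred sum over $k$ has expected maximum $\lesssim jb_j$.

The last term is bounded in absolute value by

$$\sum_{j=j_0+1}^L2b_{j-1}1\{Y_kw_j>b_j\}+\min(Y_kw_L,b_L)+EY_kw_L.$$

Chebyshev's inequality gives $\sum_k\Pr(Y_kw_j>b_j)\le4\Delta d2^{-j}/b_j^2\le\Delta$. Also $\sum_kEY_kw_L\le dn^{-1/2}\le b_L$. By Proposition 1(ii), the sum over $k$ of the displayed bound has expected maximum $\lesssim\sum_{j>j_0}jb_j$. Centring at most doubles this. Hence

$$\limsup_nE\sup_f|\mathbb G(f-f_{j_0})|\lesssim\sum_{j>j_0}j2^{-j/4}.$$

Let $j_0\to\infty$ and apply [15, Theorems 1.5.4 and 1.5.6]. □

### 3.3. Counterexamples drawn from an iid population

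In [12] the population is an iid sample from $P$, all pairwise sampling probabilities are positive, and the process is $\sqrt n\,N^{-1}\sum_{\rm sample}\pi_i^{-1}\{f(X_i)-Pf\}$. Our counterexamples can be put in this form.

Suppose PSU $k$ has size $n_k$, and has type $y$ with probability $q_k(y)>0$, in which case its observations have law $Q_{ky}$. Generate $N$ iid units, giving each the label $(k,y)$ with probability $n_kq_k(y)/n$ and then a value from $Q_{ky}$. The values are iid from $P$.

Treat $k$ as the stratum, and treat the $N_{ky}$ units labelled $(k,y)$ as a cluster. In each stratum select one cluster with probabilities $q_k(y)$. Take a simple random sample of $n_k$ of its units, or all of them if there are fewer.

The resulting process has the form

$$n^{-1/2}\sum_{i=1}^n\rho_i\{f(X_i)-Pf\},$$

where $X_1,\dots,X_n$ are distributed as in the counterexample. Here $\rho_i=\max(N_{ky},n_k)/EN_{ky}$, except that an unfilled position has $\rho_i=0$ and a dummy value $X_i$. Given the types, the $\rho_i$ are independent of the $X_i$. There are finitely many types, so $E[(\rho_i-1)^2\mid\text{types}]\le\eta_N$ for some $\eta_N$ tending to zero as $N\to\infty$ with $n$ fixed.

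The difference between this process and $\mathbb G$ has second moment at most $n\eta_N\operatorname{var}_P[f]$ at each $f$, and expected supremum at most $2\sqrt{n\eta_N}$. If $N$ grows fast enough, the bound $1+o(1)$ on design effects, the finite-dimensional limits and the failure of tightness are all preserved.

Finally, replace the sample by a census with probability $\theta$, adjusting the $\pi_i$ accordingly. This makes all pairwise probabilities positive. For fixed $n$ and $N$ the $\pi_i$ are bounded below, so the change is negligible in both of the above senses as $\theta\to0$. Theorem 3 of [12] therefore needs an additional hypothesis, even for the univariate distribution function.

## 4. Summary

For independent PSUs and uniformly bounded classes, a design-effect bound does turn a finite-dimensional central limit theorem into a uniform one, up to a cluster size that we have determined exactly in each case of Table 1. For distribution functions and PSUs of equal size, it is enough that the number of PSUs be large compared with $m(\log^*n)^2$ in one dimension and $m(\log\log n)^2$ in several. Without concentrated strata, it is enough that it be large compared with $m$. The full bracketing theorem is guaranteed only for bounded clusters, where Assumption E is automatic by (1). We have not treated unbounded envelopes. Nor have we determined the thresholds in Theorem 3(b)–(d) when design effects are bounded for all functions, rather than only for differences within the class.
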